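\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cof}{\textnormal{\textsc{CoF}}}
\newcommand{\linp}{\textnormal{\textsc{LinP-FFP}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bph}{\widehat{\mathbf{p}}}

\title{A Short Proof of the Cost-of-Fairness Bound for\\
Feature-Based Pricing with Concave Revenues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist prices finitely many market segments $\alpha$-fairly if any two
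prices differ by at most $\alpha$ times the distance between the segments.
Das, Dhamal, Ghalme, Jain and Gujar proved that, when the revenue functions
are concave on a common valuation interval $[\vl,\vh]$, this constraint
reduces optimal revenue by a factor of at most $2/(1+t)$. Here
$t=\min\{\alpha\delta/(\vh-\vl),1\}$ and $\delta$ is the least distance
between two segments. We prove the same theorem with no lemmas and no case
distinctions. Each segment is charged a weighted average of its optimal price
and the mirror image of that price in $[\vl,\vh]$. Fairness then takes one
line, and the revenue guarantee takes another. Under the same assumptions,
the proof also allows $t=\min\{\alpha/\Lambda,1\}$ whenever the unconstrained
optimal prices are $\Lambda$-fair, a bound that does not involve $\delta$.
\end{abstract}

\section{Introduction}

A seller who observes consumer features can raise revenue by quoting a
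separate price to each market segment. Two consumers who look almost alike
may then pay very different amounts. To prevent this, \citet{das2022}
introduced \emph{$\alpha$-fairness}, which limits the gap between two prices
in proportion to the distance between the corresponding features. They
measured the resulting loss by the \emph{cost of fairness} (\cof), the best
unconstrained revenue divided by the best fair revenue. Their main theorem is
a tight upper bound on \cof\ when all revenue functions are concave on a
common bounded interval.

Their proof first shows that prices confined to suitable windows around a
pivot are fair. It moves each optimal price into its window by a three-case
rule, and bounds each revenue function from below by a two-piece linear
function. A lemma, again with three cases, gives the share of revenue that
each segment keeps. These shares are finally estimated with the pivot at the
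midpoint of the interval. This is the only earlier proof of the theorem that
we know of.

\paragraph{Our Contributions}
We prove the theorem, with the same hypotheses and the same constant,
directly from the definition of concavity (Theorem~\ref{thm:main}). The idea
is to average each optimal price with its mirror image, using the weights
$\frac{1+t}{2}$ and $\frac{1-t}{2}$. Mirroring reverses every price gap, so
averaging multiplies every gap by $t$, the difference of the weights. The
mirrored price earns a non-negative amount, so the average keeps at least the
share $\frac{1+t}{2}$ of the revenue. No windows, piecewise linear bounds or
cases are needed.

The material after Theorem~\ref{thm:main} is not used in its proof. In the
same concave setting, it records a refinement that does not need
well-separated segments (Corollary~\ref{cor:lip}), verifies tightness
(Example~\ref{ex:tight}), and recovers the revenue guarantees of the
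particular pricing rules of Das et al.\ (Proposition~\ref{prop:pivot}).

\section{Related Work}

The model, the bound and the example showing its tightness are due to
\citet{das2022}; we follow the numbering of their arXiv version. The closest
earlier result is Theorem~1 of \citet{bergemann2021}: with concave profit
functions on a common bounded interval, one uniform price earns half of the
optimal discriminatory profit. This is the case $\alpha=0$. Their price is
the midpoint between marginal cost and the highest valuation, and they thank
John Vickers for the suggestion. They give two proofs, one by a chord
inequality on each side of the optimal price and one by the areas of
triangles under the profit curves. At $t=0$ our prices reduce to the
midpoint.

Both ingredients of our argument are familiar. Pairing a point of an interval
with its mirror image is the textbook step in proving the midpoint half of
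the Hermite--Hadamard inequality. Moving an optimum toward a feasible point
until a constraint holds is routine in convex optimization. What we add is
the observation that a single such average gives both fairness and the exact
constant of Das et al.

Individual fairness as a Lipschitz condition goes back to \citet{dwork2012}.
\citet{cohen2022} define price fairness by limiting a price gap to a fixed
fraction of the unconstrained gap, and our prices meet a condition of this
type with equality. \citet{chen2023} require prices to be Lipschitz in a
consumer's baseline utility. For a class of generalized linear demand models
and small Lipschitz constants, they show that the optimal fair price is
linear in utility, and for linear demand they compute the cost of fairness.
None of the cited results is used in the proofs below.

\section{Preliminaries}

A monopolist with unlimited supply of one product faces $K\ge 2$ segments,
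identified with their features $\mathcal{X}=\{x_1,\dots,x_K\}$. Segment $i$
contains a fraction $\beta_i\ge 0$ of the consumers. All valuations lie in
$\V=[\vl,\vh]$, where $0\le\vl<\vh<\infty$.

\subsection{Feature-based Pricing Model}

The revenue $\pi_i(p)$ per consumer of segment $i$ is the price $p$ times the
probability that her valuation is at least $p$. In particular, $\pi_i\ge 0$.
A price vector $\bp=(p_1,\dots,p_K)$ earns
$\Pi(\bp)=\sum_i\beta_i\pi_i(p_i)$. Optimal feature-based pricing charges
segment $i$ a maximizer $\ph_i$ of $\pi_i$. We take $\ph_i\in\V$, since a
price below $\vl$ earns less than the price $\vl$ and a price above $\vh$
earns nothing. We assume $\Pi(\bph)>0$, so that revenue ratios make sense.

\paragraph{Fairness in Feature-based Pricing}
Fix a metric $d$ on $\mathcal{X}$, and put $d_{ij}=d(x_i,x_j)$ and
$D_i=\min_{j\ne i}d_{ij}$.

\begin{definition}[$\alpha$-fairness]
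For $\alpha\ge0$, a price vector $\bp$ is \emph{$\alpha$-fair} if
$|p_i-p_j|\le\alpha d_{ij}$ whenever $i\ne j$. Such a vector is also called a
\emph{fair feature-based pricing} (FFP).
\end{definition}

\begin{definition}[Cost of fairness]
The cost of fairness of optimal FFP is
\[
\cof=\frac{\Pi(\bph)}
{\sup\{\Pi(\bp):\ \bp\in\V^K\text{ is $\alpha$-fair}\}}.
\]
\end{definition}

\section{FFP for Continuous Valuations}

\subsection{Mirrored Prices and \cof\ Analysis}

\begin{theorem}[{\citealp[Theorem~4]{das2022}}]\label{thm:main}
If every $\pi_i$ is concave on $\V$, then for every $\alpha\ge 0$,
\[
\cof\le\frac{2}{1+t},
\qquad\text{where}\quad
t=\min\Bigl\{\alpha\,\frac{\min_i D_i}{\vh-\vl},\,1\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $q_i=\vl+\vh-\ph_i\in\V$ be the mirror image of $\ph_i$, and charge
segment $i$ the price
\begin{equation}\label{eq:price}
p_i=\frac{1+t}{2}\,\ph_i+\frac{1-t}{2}\,q_i\ \in\V.
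\end{equation}
These prices are $\alpha$-fair: since $q_i-q_j=-(\ph_i-\ph_j)$, for $i\ne j$
we have
\begin{equation}\label{eq:fair}
|p_i-p_j|=t\,|\ph_i-\ph_j|\le t\,(\vh-\vl)\le\alpha d_{ij}.
\end{equation}
As $\pi_i$ is concave and non-negative,
\begin{equation}\label{eq:rev}
\pi_i(p_i)\ge\frac{1+t}{2}\,\pi_i(\ph_i)+\frac{1-t}{2}\,\pi_i(q_i)
\ge\frac{1+t}{2}\,\pi_i(\ph_i).
\end{equation}
Summing with weights $\beta_i$ gives $\Pi(\bp)\ge\frac{1+t}{2}\,\Pi(\bph)$.
\end{proof}

Distinct segments are at positive distance, so $\cof<2$ whenever $\alpha>0$.
However, one pair of very close segments pushes the bound toward $2$, even if
their optimal prices agree. The same proof gives a bound without this
weakness.

\begin{corollary}\label{cor:lip}
If every $\pi_i$ is concave on $\V$ and $\bph$ is $\Lambda$-fair for some
$\Lambda>0$, then for every $\alpha\ge0$,
\[
\cof\le\frac{2}{1+\min\{\alpha/\Lambda,\,1\}}.
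\]
\end{corollary}

\begin{proof}
Use \eqref{eq:price} with $t$ replaced by $s=\min\{\alpha/\Lambda,1\}$. Then
$|p_i-p_j|=s|\ph_i-\ph_j|\le s\Lambda d_{ij}\le\alpha d_{ij}$, and
\eqref{eq:rev} holds with $s$ in place of $t$.
\end{proof}

The value $\Lambda=(\vh-\vl)/\min_iD_i$ is always admissible and gives back
Theorem~\ref{thm:main}. To see the difference, take $K$ equally spaced
features in $[0,1]$ whose optimal prices are $\Lambda$-fair, with $\Lambda$,
$\V$ and $\alpha>0$ fixed. As $K$ grows, the bound of the theorem tends to
$2$, while that of the corollary is a constant below $2$.

\paragraph{Tightness of the \cof\ bound}
For completeness, we verify a reparametrized form of Example~1 of
\citet{das2022}.

\begin{example}\label{ex:tight}
Let $K=2$, $\beta_1=\beta_2=\frac12$ and $\V=[0,1]$, so that
$t=\min\{\alpha d_{12},1\}$. For $0<\varepsilon<1$, put
\[
\pi_1(p)=\min\{p,\ \varepsilon(1-p)\},\qquad
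\pi_2(p)=\min\{\varepsilon p,\ 1-p\}.
\]
Both functions are concave. They are revenue functions of valuations in $\V$,
because on $(0,1]$ each $\pi_i(p)/p$ is continuous, non-increasing, at most
$1$, and zero at $p=1$. Both have maximum $\varepsilon/(1+\varepsilon)$.
Every $\alpha$-fair $\bp\in\V^2$ has $p_2-p_1\le t$, and hence
$\Pi(\bp)\le\frac{\varepsilon}{2}(1-p_1+p_2)\le\frac{\varepsilon}{2}(1+t)$.
Thus $\cof\ge\frac{2}{(1+\varepsilon)(1+t)}$, which tends to the bound of
Theorem~\ref{thm:main} as $\varepsilon\to0$.
\end{example}

\subsection{Pricing Algorithms}

With $c=(\vl+\vh)/2$, rule \eqref{eq:price} reads $p_i=c+t(\ph_i-c)$. Given
$\bph$ and $D_1,\dots,D_K$, it can be evaluated in $O(K)$ time.

Das et al.\ also show that their own pricing rules meet the bound, and this
too follows from \eqref{eq:rev}. For a pivot $m\in\V$, their rule \linp\
charges segment $i$ the point $p_i^m$ of the window
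$[m-\alpha D_i/2,\ m+\alpha D_i/2]$ that is nearest to $\ph_i$. This point
lies between $m$ and $\ph_i$, hence in $\V$. As they observe, $\bp^m$ is
$\alpha$-fair, because
$|p_i^m-p_j^m|\le\alpha(D_i+D_j)/2\le\alpha d_{ij}$ for $i\neq j$.

Their algorithm OPT-\linp\ selects a pivot $m^\star\in\V$ that maximizes
$\sum_i\beta_iL_i(p_i^m)$. Here $L_i$ agrees with $\pi_i$ at $\ph_i$,
vanishes at each endpoint of $\V$ other than $\ph_i$, and is affine on each
side of $\ph_i$.

\begin{proposition}[{cf.\ \citealp[proof of Theorem~4, and
Theorem~7(b)]{das2022}}]\label{prop:pivot}
Let every $\pi_i$ be concave on $\V$, let $t$ be as in
Theorem~\ref{thm:main}, and put $t_i=\min\{\alpha D_i/(\vh-\vl),1\}\ge t$.
Then \textup{(a)}~$\pi_i(p_i^c)\ge\frac{1+t_i}{2}\,\pi_i(\ph_i)$ for every
$i$, and \textup{(b)}~$\Pi(\bp^{m^\star})\ge\frac{1+t}{2}\,\Pi(\bph)$.
\end{proposition}

\begin{proof}
(a) Let $r_i=c+t_i(\ph_i-c)$, which is \eqref{eq:price} with $t_i$ in place
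of $t$. Since $|r_i-c|\le t_i(\vh-\vl)/2\le\alpha D_i/2$, the point $r_i$ is
in the window around $c$. So $p_i^c$ lies between $r_i$ and the maximizer
$\ph_i$. Concavity and \eqref{eq:rev} give
$\pi_i(p_i^c)\ge\pi_i(r_i)\ge\frac{1+t_i}{2}\,\pi_i(\ph_i)$.

(b) The proof of (a) applies equally to $L_i$, which is non-negative, concave
and maximized at $\ph_i$. Also $\pi_i\ge L_i$ on $\V$, since $\pi_i$ is
concave and non-negative. Therefore
\[
\Pi(\bp^{m^\star})\ge\sum_i\beta_iL_i(p_i^{m^\star})
\ge\sum_i\beta_iL_i(p_i^{c})\ge\frac{1+t}{2}\,\Pi(\bph).\qedhere
\]
\end{proof}

\section{Discussion}

The bound of Das et al.\ rests on two facts: an interval is symmetric about
its midpoint, and the revenue functions are concave and non-negative on it.
Averaging each optimal price with its mirror image uses both at once, and
treats prices above and below the midpoint alike.

Rule \eqref{eq:price} is chosen for its short analysis and need not be an
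optimal FFP. With $t$ as in Theorem~\ref{thm:main}, the argument for
Proposition~\ref{prop:pivot}(a) shows that \linp\ with pivot $c$ earns at
least as much. The advantage of \eqref{eq:price} is that it scales all price
gaps by one factor, which removes the cases from the proof and also yields
Corollary~\ref{cor:lip}.

\end{document}
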